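# A Smoothness Threshold for Efficient Gradient Descent on Dispersive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilboa, Buchanan and Wright proposed that randomly initialized gradient descent succeeds on benign nonconvex problems because curvature is negative normal to the stable manifolds of saddle points. We determine how much smoothness this principle requires. Let $\kappa$ be the ratio of the Hessian bound to the normal curvature, and let $k$ be the number of bounded derivatives. If $k\ge 2\kappa+1$, the principle holds without any symmetry, at a rate logarithmic in the dimension and the failure probability. If $k\le \kappa/C_0$ for an absolute constant $C_0$, it fails. In particular, it fails under the usual assumption of a Lipschitz Hessian. Our counterexample has one saddle point and two global minimizers, yet gradient descent needs time $\exp(\Omega(n^{1/3}))$ in dimension $n$.

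## 1 Introduction

Gradient descent from a random starting point solves many nonconvex problems in signal processing quickly. The absence of spurious minimizers and flat saddles does not account for this, since some strict saddle functions require exponential time [5]. A further geometric property must be responsible.

In their study of orthogonal dictionary learning, Gilboa, Buchanan and Wright [7] identified a candidate: negative curvature in all directions normal to the stable manifolds of saddles. They verified this mechanism in examples where symmetry locates the stable manifolds, and asked how far it extends. Following [14], we call such objectives *dispersive*.

The main result of this paper is that dispersion guarantees efficiency exactly when the objective has sufficiently many bounded derivatives. Up to a constant factor, the number required is the condition number $\kappa$.

- **Above the threshold**, every dispersive objective is minimized efficiently, and no description of its stable manifolds is needed (Theorem 1).
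- **Below the threshold**, a dispersive objective can require exponential time, even when $\kappa$ is constant and there is only one saddle (Theorem 2).

The second statement is the principal contribution. In our example the distance to the stable manifold does grow geometrically, as predicted in [7]. However, the manifold is folded so densely that most initializations start doubly exponentially close to it. Both theorems apply to gradient descent and to gradient flow.

## 2 Related Work

**Escaping saddle points.** Gradient descent avoids strict saddles almost surely [10], and escapes them in polynomial time if noise is injected [6, 9]. Du et al. [5] proved an exponential lower bound without noise. Their trajectories are attracted to the stable manifolds of later saddles while passing earlier ones. Dispersion forbids this attraction, so our lower bound needs a different mechanism.

**Random initialization on structured problems.** Efficient rates are known for phase retrieval [4] and orthogonal dictionary learning [1, 7]. Zhang, Qu and Wright [14, Appendix B] propose dispersive structure as the common explanation. Their version asks that negative curvature directions at downstream saddles be images of such directions upstream. We use the pointwise condition of [7], which constrains curvature along the stable manifolds themselves.

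**Smooth dynamics.** Lemma 2 is a uniform version, for gradient descent, of Yomdin's bound on the growth of curves [13, 8]. Burguet [3] used Yomdin's method to bound Lyapunov exponents at typical points, and gave counterexamples in finite smoothness. Our construction borrows two classical ideas: small, rapid oscillations can have large dynamical effects [12], and small perturbations can mix directions with different growth rates [2]. The difficulty here is to retain negative curvature at the tips of the resulting folds.

## 3 Dispersive Objectives

Fix $k\ge3$, $\kappa\ge1$ and a step size $0\le\eta\le 1/(100\kappa^2)$. Gradient descent is
$$x(t+\eta)=x(t)-\eta\nabla f(x(t)),\qquad x(t)=\Phi_t(x_0).$$
Thus time $t$ corresponds to $t/\eta$ iterations. The case $\eta=0$ denotes gradient flow. Let $\Sigma$ be the union of the stable manifolds, under $\Phi_t$, of the critical points that are not local minimizers.

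**Definition.** A function $f\in C^k(\mathbb R^n)$ is *$(k,\kappa)$-dispersive*, with parameters $\Delta\ge2\kappa$ and $g>0$, if the following hold.

- **(D1)** The function $f$ is coercive and Morse, and its local minimizers are global. In operator norm, $\|\nabla^2f\|\le\kappa$ and $\|\nabla^if\|\le1$ for $3\le i\le k$.
- **(D2)** Let $X=\{f\le\min f+\Delta\}$. If $x\in\Sigma\cap X$ and $p$ is normal to the stable manifold through $x$, then
$$p^\top\nabla^2f(x)\,p\le-|p|^2.$$
- **(D3)** At points farther than $1/2$ from both $\Sigma$ and the minimizers, $|\nabla f|\ge g$.

These conditions quantify the ones described in the introduction of [7]. The curvature and higher derivative bounds are normalized to $1$ by rescaling. The case $k=3$ is the usual setting of a Lipschitz gradient and Hessian.

We draw $x_0$ uniformly from a ball of radius $\sigma\le1$ contained in $\{f\le\min f+\Delta/4\}$. Let $T$ be the first time at which $x(t)$ is within $1/2$ of a minimizer.

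## 4 Outline of the Geometry

Condition (D2) makes the distance to $\Sigma$ grow geometrically. Efficiency therefore depends on the volume of thin neighborhoods of $\Sigma$. In [7] this volume is computed from symmetry. In general, it depends on how often $\Sigma$ can fold.

Over time $t$, the dynamics can amplify a feature of size $e^{-\kappa t}$. With $k$ bounded derivatives, such a feature can oscillate about $e^{\kappa t/k}$ times. Negative curvature makes the slow region near each sheet of $\Sigma$ thinner by a factor $e^{-t}$. Comparing these factors suggests the threshold $k\asymp\kappa$.

Ordinary oscillations do not give a counterexample, because their derivatives vanish at their tips and (D2) is lost there. We instead fold using a map that drops a few dimensions and has a uniformly surjective derivative everywhere.

The counterexample has a clock coordinate $y$, weakly unstable coordinates $u$, and auxiliary coordinates $z$. In each stage, the dynamics copies $u$ into $z$, amplifies the copy, and uses it to fold $u$ back toward zero. For most initial points, $u$ ends the stage smaller than it began. The next stage can then last longer by a fixed factor.

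## 5 Convergence Rate above the Threshold

We first record the consequences of negative curvature. They hold for every $k\ge3$.

**Lemma 1 (Repulsion from stable manifolds).** Let $f$ be dispersive.

1. If $x\in\Sigma\cap X$, then $\|D\Phi_t(x)\|\ge e^{0.9t}$.
2. If $\operatorname{dist}(x(t),\Sigma)\le1/2$, then $\operatorname{dist}(x_0,\Sigma)\le e^{-t/2}$.

Smoothness limits how many points can undergo this expansion.

**Lemma 2 (Mean expansion).** If $f$ is dispersive and $k\ge2\kappa+1$, then
$$\mathbb E\|D\Phi_t(x_0)\|\le \frac{n^2}{\sigma}\exp(0.6t+C\Delta),$$
where $C$ depends only on $k$ and $\kappa$.

**Theorem 1 (Convergence rate for dispersive objectives).** Let $f$ be $(k,\kappa)$-dispersive with $k\ge2\kappa+1$. With probability at least $1-\delta$,
$$T\le C\Big(\Delta+\log\frac{n}{\sigma\delta}\Big)+\frac{2\Delta}{g^2},$$
where $C$ depends only on $k$ and $\kappa$.

The proofs are in Appendix A.

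## 6 Exponential Time below the Threshold

The construction rests on a map that is small on most of a cube, although its derivative is nowhere close to degenerate. Let $\pi:\mathbb R^{b+1}\to\mathbb R^b$ discard the last coordinate.

**Lemma 3 (Folding without critical points).** Let $b\ge1$ and $0<\varepsilon,w<1/10$. Put $K_0=(2^b\log(1/\varepsilon)/w)^{Cb}$ for a suitable $C=C(k)$. There are a set $E\subset[-1,1]$ and a smooth family $G^\theta:\mathbb R^{b+1}\to\mathbb R^b$, $\theta\in[0,1]$, with $G^0=\pi$, such that:

1. $|DG^\theta(x)^\top a|\ge|a|/K_0$ for all $\theta,x,a$.
2. $|G^1|_\infty\le\varepsilon$ on $E^{b+1}$, and $[-1,1]\setminus E$ has length at most $8w\log(1/\varepsilon)$.
3. Every derivative of $G^\theta-\pi$ of total order at most $k$, and of order $i$ in $x$, is bounded by $K_0\,\varepsilon^{-\max(i-1,0)}$.

The proof is in Appendix C. The essential point is that $K_0$ depends only polylogarithmically on $\varepsilon$.

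**Theorem 2 (Dispersive objectives can require exponential time).** There is an absolute constant $C_0$ with the following property. Let $k\ge3$, $\kappa\ge C_0k$ and $0\le\eta\le1/(100\kappa^2)$. For all sufficiently large $n$, there are a $(k,\kappa)$-dispersive function $f\in C^\infty(\mathbb R^n)$ and an initial ball such that:

1. The parameters $\Delta$, $1/g$ and $1/\sigma$ are at most $n^{C_k}$.
2. The only critical points are one saddle and two global minimizers.
3. Every point with $|\nabla f|<g$ is within $1/2$ of a minimizer or has a Hessian eigenvalue at most $-1$.
4. With probability at least $1-2n^{-1/3}$,
$$T\ge\exp(c_kn^{1/3}).$$

Here $c_k,C_k>0$ depend only on $k$.

The proof is in Appendix B. By property 3, perturbed gradient descent [9] minimizes this function in polynomial time. By Lemma 1 and (D3), most initial points lie within $\exp(-\exp(\Omega(n^{1/3})))$ of $\Sigma$. The initial ball can be given radius one by passing to $\sigma^{-2}f(\sigma x)$, which preserves (D1) and (D2) and rescales the distances in (D3).

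## 7 Discussion

Theorems 1 and 2 separate the two ingredients of the analysis in [7]. Geometric repulsion follows from negative normal curvature alone. A useful volume bound does not, and requires further structure such as symmetry or smoothness of order $\kappa$.

The results have three limitations. The constant in Theorem 1 is not shown to be polynomial in $\kappa$, so it does not replace the explicit rates of [7] when $\kappa$ grows with $n$. The objective in Theorem 2 depends on the step size. Finally, its slow regions contain almost critical points with nearly singular Hessians. The strict saddle property allows these, but the strong Morse condition of [11] does not. We do not know whether that condition lowers the threshold.

## A Proofs: Convergence Rate

In both appendices we write proofs for $\eta>0$, with constants uniform in $\eta$. For $\eta=0$, one-step inequalities become differential inequalities and Riemann sums become integrals.

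**Proof of Lemma 1.** The map $\Phi_\eta$ is a diffeomorphism, and every orbit converges. Hence $\Sigma$ is invariant and closed. Normals to stable manifolds are transported by
$$p(t)=\big(I-\eta\nabla^2f(x(t))\big)p(t+\eta).\tag{1}$$
We use the following elementary fact. If $|p-v|\le\beta|v|$, then the Rayleigh quotients of $\nabla^2f$ at $p$ and $v$ differ by at most $4\kappa\beta$.

For part 1, this fact and (D2) bound the quotient of $\nabla^2f(x(t))$ at $p(t+\eta)$ by $-1+4\eta\kappa^2\le-0.96$. Thus $|p(t)|\ge e^{0.9\eta}|p(t+\eta)|$. The claim follows from $p(0)=D\Phi_t^\top p(t)$.

For part 2, note that $|x-x(t)|\le1$ implies
$$f(x)-\min f\le2\big(f(x(t))-\min f\big)+\kappa\le\Delta.$$
Suppose $\operatorname{dist}(x(t+\eta),\Sigma)\le1/2$. We may assume this distance is positive. Write a nearest point as $\Phi_\eta(q)$, and put $v=x(t)-q$. Then
$$v':=x(t+\eta)-\Phi_\eta(q)=(I-\eta\bar H)v,$$
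where $\bar H$ is the average Hessian between $q$ and $x(t)$. In particular $|v|\le0.51$, so $q\in X$ and $\|\bar H-\nabla^2f(q)\|\le0.26$.

The vector $v'$ is normal at $\Phi_\eta(q)$. Hence $p=(I-\eta\nabla^2f(q))v'$ is normal at $q$, and $|p-v|\le3\eta\kappa|v|$. It follows that
$$v^\top\bar Hv\le(-1+0.12+0.26)|v|^2,$$
and therefore $|v'|\ge e^{\eta/2}|v|$. Iterating backward proves the claim. ∎

**Proof of Lemma 2.** Put $\nu=k-1\ge2\kappa$. Call $\gamma:[0,1]\to\mathbb R^n$ a *$\rho$-arc* if $|\gamma^{(i)}|\le\rho$ for $1\le i\le\nu$. Restrictions to subintervals are always reparametrized affinely.

Fix a block duration $m$. The variational equations give $\|D\Phi_m\|\le e^{\kappa m}$, and bound the derivatives of $\Phi_m$ up to order $\nu$ in terms of $m,k,\kappa$ alone. For sufficiently small $\rho=\rho(m,k,\kappa)$, the chain rule therefore gives
$$|(\Phi_m\circ\gamma)^{(i)}|\le2e^{\kappa m}\rho.$$
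So $\Phi_m\circ\gamma$ can be cut into at most $3e^{\kappa m}$ $\rho$-arcs.

Call a parameter $s$ *quiet* if $|\Phi_m(\gamma(s))-\gamma(s)|\le\rho$. The quiet parameters need only $C_\nu e^{\kappa m/\nu}$ arcs. To see this, cut $[0,1]$ into $\lceil(2e^{\kappa m})^{1/\nu}\rceil$ equal pieces. On each piece, $\Phi_m\circ\gamma$ is within $\rho$ in $C^\nu$ of a polynomial $P$ of degree below $\nu$.

Quiet parameters satisfy $|P-\gamma(0)|^2\le9\rho^2$, which defines at most $\nu$ intervals. On each interval, Markov's polynomial inequality, applied to scalar projections, bounds all derivatives of $P$ by $C_\nu\rho$. A further bounded subdivision gives $\rho$-arcs. None of these counts depends on $n$.

A block that is not quiet decreases $f$ by at least $\rho^2/(2m)$. Each orbit from the initial ball thus has at most $2m\Delta/\rho^2$ such blocks. Let $J$ be a chord of the ball with direction $e$, and let $t=lm$. Summing over the $2^l$ possible patterns of quiet blocks gives
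$$\int_J|D\Phi_t\,e|\le3\,\big(2C_\nu e^{\kappa m/\nu}\big)^l\,\big(3e^{\kappa m}\big)^{2m\Delta/\rho^2}.$$
Choose $m$ so that $2C_\nu\le e^{0.1m}$. The right side is then at most $e^{0.6t+C\Delta}$. An incomplete final block only changes $C$.

The volume of a central section of the ball, divided by the volume of the ball, is at most $n/\sigma$. Integrate over parallel chords and sum over the $n$ coordinate directions. ∎

**Proof of Theorem 1.** The variational equation gives
$$\|D\Phi_t(x)-D\Phi_t(x')\|\le e^{2\kappa t}|x-x'|.$$
By Lemma 1, $\operatorname{dist}(x_0,\Sigma)\le e^{-2\kappa t}$ therefore implies $\|D\Phi_t(x_0)\|\ge e^{0.9t}-1$. For $t\ge1$, Lemma 2 bounds the probability of this event by $2n^2\sigma^{-1}e^{C\Delta-0.3t}$. Choose $t$ to make this at most $\delta$.

Outside this event, Lemma 1 keeps the orbit farther than $1/2$ from $\Sigma$ after time $4\kappa t$. By (D3), the objective then decreases at rate at least $g^2/2$ until time $T$. ∎

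## B Proofs: Exponential Time

### B.1 The objective

**Parameters.** Let $N$ be the largest integer with $2N^3+1\le n$. Set $\Gamma=1000k$ and $\Lambda=N^5$. We construct the objective for any step size $\eta\le1/(100\Gamma)$ and normalize it at the end. Constants denoted $C$ depend only on $k$, and $o(1)$ refers to $N\to\infty$.

Define
$$m_{N+1}=1,\qquad m_j=(j+1)\lceil m_{j+1}/j\rceil.$$
Since $jm_j\le(j+1)m_{j+1}+j(j+1)$, we have $m_1\le N^3$. The coordinates are $y\in\mathbb R$ and $\xi=(u,z)\in\mathbb R^{m_1}\times\mathbb R^{m_1}$, together with padding coordinates to reach dimension $n$.

There are $N$ stages. In stage $j$, the coordinates $u_i,z_i$ with $i\le m_j$ are *live*. The others, and all padding coordinates, are *retired*. Within a stage, $u$ and $z$ denote the live coordinates, and $\pi$ keeps the first $m_{j+1}$ of them.

Put $\varepsilon_1=N^{-C_1}$ and $\varepsilon_{j+1}=\varepsilon_j^{1+1/(10k)}$. In stage $j$, write
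$$\varepsilon=\varepsilon_j,\quad\lambda=\log(1/\varepsilon),\quad A=\varepsilon^{-3k},\quad\mu=\varepsilon^{1/100},\quad K=(2^jN\lambda)^j.$$
We write $a\lesssim b$, or $a=O^*(b)$, when $|a|\le K^Cb$. Since $\lambda$ grows geometrically with $j$, we can choose $C_1=C_1(k)$ so that
$$K^C\le\varepsilon^{-1/1000}$$
in every stage, for each of the finitely many constants $C$ used below.

**Coordinate potentials.** Choose a smooth odd function $\varphi$ with derivatives bounded independently of $N$, as follows. It equals $s$ on $[0,1]$, is concave on $[0,3]$, and equals $3/2$ on $[2,N\Lambda]$. It then decreases slowly and vanishes beyond $2N\Lambda$. Thus $|\varphi'|\le1$, and $\varphi(s)/s$ is nonincreasing for $s>0$.

For a *rate* $a\in[-\Gamma,\Gamma]$, define $V_a$ by $V_a(0)=0$ and
$$F_a(s):=s-\eta V_a'(s)=e^{-\eta\Gamma}s+(e^{\eta a}-e^{-\eta\Gamma})\varphi(s).$$
For $\eta=0$ this means $V_a'(s)=\Gamma s-(\Gamma+a)\varphi(s)$. We have $F_a(s)=e^{\eta a}s$ whenever $|s|\le1$ or $a=-\Gamma$. Everywhere,
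$$0<F_a'(s)\le F_a(s)/s\le e^{\eta a}.\tag{2}$$

**Stages.** Divide the clock interval $0\le y\le8N\Lambda$ into segments of length $\Lambda$, eight for each stage. Let $s\in[0,1]$ denote the relative position within a segment. The *start* of a segment means the first iterate in it.

Live $u_i$ have rate $2$, and retired coordinates have rate $-\Gamma$. Live $z_i$ follow this schedule.

| Segment | Type | Rate of $z$ | Duration of wait |
|---|---|---|---|
| 1 | wait | $-\Gamma$ | $\tau_1=\lambda/100$ |
| 2 | switch | $-\Gamma\to1$ | |
| 3 | wait | $1$ | $\tau_2=\lambda/50$ |
| 4 | copy | $1$ | |
| 5 | switch | $1\to\Gamma$ | |
| 6 | wait | $\Gamma$ | $\tau_3=\log(A/\mu)/(\Gamma-2)$ |
| 7 | fold | $\Gamma$ | |
| 8 | switch | $\Gamma\to-\Gamma$ | |

Segment 8 also switches the coordinates $u_i$ with $m_{j+1}<i\le m_j$ to rate $-\Gamma$. Switches use a fixed smooth monotone transition on $1/4\le s\le3/4$. This defines a rate $a_i(y)$ for each coordinate other than the clock. Note that
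$$e^{-\Gamma\tau_1}=\varepsilon^{10k},\qquad e^{-\tau_2}=\mu^2,\qquad \zeta:=e^{-2\tau_3}\in[\varepsilon^{0.007},\varepsilon^{0.006}].$$

**The clock.** Fix a smooth function $v_*:[0,1]\to[0,1]$ that vanishes on $[1/4,3/4]$ and equals $1$ outside $[0.1,0.9]$. In a wait of duration $\tau$, put
$$v(y)=\Lambda\big(\vartheta+(1-\vartheta)v_*(s)\big).$$
Choose $\vartheta\in(0,1]$, by continuity, so that $\dot y=v(y)$ crosses the segment in time $\tau$. Then $v\ge\Lambda/(2\tau)$.

Set $v=\Lambda$ at all other points with $y\le(8N+1)\Lambda$. After that, let $v$ decrease smoothly on the scale $\Lambda$, with $v(y)=y_*-y$ for $y\ge y_*-\Lambda/2$, where $y_*=(8N+3)\Lambda$. Define $c$ by requiring $y\mapsto y-\eta c'(y)$ to be the time-$\eta$ map of $\dot y=v(y)$.

We also keep the clock moving once $u_1$ has escaped. Let $\chi$ be smooth, even and nondecreasing in $|u_1|$, equal to $0$ for $|u_1|\le1/2$ and to $1$ for $|u_1|\ge1$. Let $b:\mathbb R\to[-1,0]$ be smooth and nonincreasing, with bounded derivatives. Require $b'=-1/(16N\Lambda)$ on $[0,8N\Lambda]$, and $b'=0$ outside $[-\Lambda,(8N+1)\Lambda]$.

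The objective is
$$f(y,\xi)=c(y)+\sum_iV_{a_i(y)}(\xi_i)+b(y)\chi(u_1)+W(y,\xi),$$
where the sum includes retired coordinates. The coupling $W$ is supported in the copy and fold segments.

**The copy.** Average a fixed nonnegative bump of integral one over a window of length $\eta$. This gives $h$, supported in $(1/4,3/4)$, with $\sum_{i\in\mathbb Z}\eta h(s+i\eta)=1$. In segment 4, set
$$W=-\mu h(s)\sum_{i\le m_j}\varphi(u_i)\varphi(z_i).$$

Consider the orbit on the axis $\xi=0$ that reaches position $s$ of segment 7, omitting the fold for now. Linearize along it from the start of segment 4. Each pair $(u_i,z_i)$ is transformed by the same $2\times2$ matrix $B$. The copy contributes diagonal entries of order $1$ and positive off-diagonal entries of order $\mu$. Hence
$$B_{11}\asymp\zeta^{-1},\qquad B_{12}\asymp\mu B_{11},\qquad B_{21}=A\alpha(s)B_{11},\qquad B_{22}\asymp AB_{11}/\mu.\tag{3}$$

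Here $\log\alpha$ and its derivatives up to order $k$ are bounded by $C$. Indeed, segment 6 contributes exactly $A/\mu$ to $B_{21}/B_{11}$, and the remaining steps have bounded total duration. Also $\alpha(s+\eta)=e^{(\Gamma-2)\eta}\alpha(s)$. Consequently
$$\tilde u=e^{-2s}u,\qquad\tilde z=e^{-2s}z/\alpha(s)$$
are constant along uncoupled orbits near the axis in segment 7.

**The fold.** Split the $m_j$ indices into blocks of size $j+1$, taking the last member of each block from beyond the first $m_{j+1}$ indices. Apply Lemma 3 in every block with $w=1/(8\lambda N^5)$, and keep the first $m_{j+1}$ outputs. This gives $G^\theta:\mathbb R^{m_j}\to\mathbb R^{m_{j+1}}$ with $G^0=\pi$ and $K_0\lesssim1$.

For a shift $d\in[-1/2,1/2]^{m_j}$, to be chosen in B.4, define
$$\Psi^\theta(x)=G^\theta(x+d)-\pi(x+d)+\theta\,\pi d.$$
Then
$$\Psi^0=0,\qquad \pi x+\Psi^1(x)=G^1(x+d),\qquad \pi+D\Psi^\theta=DG^\theta.\tag{4}$$

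Let $\theta$ be a smooth radial cutoff in $(\tilde u,\tilde z)$, equal to $1$ near zero. Choose its radius, depending only on $k$, so that uncoupled orbits meeting its support have $|\xi|\le1/4$ throughout the segment. In segment 7, set
$$W=-h(s)\,e^{2(s+\eta)}\,\frac{\varepsilon}{A}\,\big\langle\pi u,\Psi^\theta(\tilde z/\varepsilon)\big\rangle.$$
Lemma 3 gives
$$\|\nabla^iW\|\lesssim\varepsilon^{2-2i}/A\le\varepsilon^{k+2},\qquad1\le i\le k.\tag{5}$$

### B.2 The landscape

The couplings are $o(1)$ in $C^k$. Each derivative of a rate in $y$ costs a factor $1/\Lambda$, while $|V_a-V_{a'}|\le CN\Lambda$. It follows that $\|\nabla^2f\|$ is at most an absolute constant times $\Gamma$, and that the derivatives of orders $3,\dots,k$ are at most $C$. Where $|u_1|\le1/2$,
$$\nabla^2f=\operatorname{diag}\big(c''(y),\,V_{a_i}''(\xi_i)\big)+o(1).\tag{6}$$

In segments other than waits, $\partial_yf=-(1+o(1))\Lambda$. In waits, $\partial_yf\le c'<0$. Thus all critical points have $y=y_*$, where every coordinate except $u_1$ is retired.

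The function $V_2+b\chi$ has exactly three critical points, $0$ and $\pm s_*$ with $1<s_*<2$. They are nondegenerate by concavity of $\varphi$. Since $f$ is coercive, it has one saddle and two minimizers, and these minimizers have equal value.

For a suitable $r=o(1)$, the sets $\{\pm u_1\ge r\}$ are forward invariant and lie in the two different basins. Therefore $\Sigma\subset\{|u_1|<r\}$, and every line parallel to the $u_1$ axis meets $\Sigma$.

Take $g=1/(20N\Lambda)$ and suppose $|\nabla f|<g$. Then $y$ lies in a wait or near $y_*$, and $u_1$ is within $Cg$ of $0$ or $\pm s_*$.

- If $u_1$ is near $0$, the point is within $o(1)$ of $\Sigma$ and has a Hessian eigenvalue at most $-2$.
- If $u_1$ is near $\pm s_*$, waits are excluded because $|b'|>g$. The point is then within $o(1)$ of a minimizer.

Finally, take $\Delta=50N\Lambda^2$, and center the initial ball at the origin with radius $\sigma=\varepsilon_1^{3k+2}$. This ball lies in $\{f\le\min f+\Delta/4\}$. On $X$ we have $|\xi|\le C\sqrt N\Lambda$, and hence
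$$|\xi|\le N\Lambda,\qquad\textstyle\sum_i|\xi_i|\le\Lambda^2.\tag{7}$$

### B.3 Passage through a fold

Consider an orbit meeting the support of the fold. Let $(s,u,z)$ be its state at the start of segment 7, and let $t_1$ be the time it takes to cross the segment. We hold $t_1$ fixed when differentiating. For bounded $a\in\mathbb R^{m_{j+1}}$, we claim that
$$e^{-2t_1}\langle a,\pi u(t_1)\rangle=(1+R)\langle a,\pi u\rangle+e^{2s}\frac{\varepsilon}{A}\big\langle a,\Psi^\theta(\tilde z/\varepsilon)\big\rangle+O^*(\varepsilon^5/A).\tag{8}$$
Here $\|R\|_{C^1}\lesssim1/A$, and the error bound holds in $C^1$ with respect to the initial state.

Indeed,
$$e^{-2t_1}u(t_1)=u-\sum_t\eta e^{-2(t+\eta)}\nabla_uW(x(t)).$$
By (5), replacing $x(t)$ by the uncoupled orbit makes a $C^1$ error
$$\lesssim\|\nabla^2W\|^2+\|\nabla^3W\|\|\nabla W\|\lesssim A^{-2}\varepsilon^{-4}\le\varepsilon^5/A.$$
Along the uncoupled orbit, $\theta$ and $\tilde z$ are constant and the weights $\eta h$ sum to one. Differentiating the factor $\pi u$ in $W$ gives the main term. Differentiating the radial cutoff gives a scalar multiple of $u$, which defines $R$.

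### B.4 Most trajectories are slow

Say an orbit *enters stage $j$ well* if, at its start,
$$|u|_\infty\le\varepsilon_j^{3k+3/2},\qquad|z|_\infty\le1.$$
Every orbit from the initial ball enters stage 1 well.

For such an orbit, segment 1 reduces $|z|$ to $O^*(\varepsilon^{10k})$. At the start of the copy, $|z|\lesssim\varepsilon^{9k}$. Since $2(\tau_1+\tau_2+\tau_3)\le0.07\lambda$, we have $|u|\lesssim\varepsilon^{3k+1.4}$ until the fold.

In segments 4 and 5 the dynamics of $\xi$ agrees with its linearization up to cubic terms, which are $O^*(\varepsilon^{9k})$. Segment 6 is linear and amplifies errors by at most $\varepsilon^{-3k-1}$. By (3), at the start of the fold,
$$z=A\alpha(s)u+O^*(\varepsilon^{6k-1}).$$
In particular, $\theta=1$ and $x:=\tilde z/\varepsilon$ satisfies $|x|_\infty\le1/2$. Equations (4) and (8) now give
$$e^{-2t_1}\pi u(t_1)=e^{2s}\frac\varepsilon A\,G^1(x+d)+O^*(\varepsilon^5/A).$$

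If $x+d\in E^{m_j}$, the surviving coordinates of $u$ are $O^*(\varepsilon^{3k+2})$ at the end of the stage, and $z$ is still small. Since $\varepsilon_{j+1}^{3k+3/2}\ge\varepsilon^{3k+1.85}$, the orbit enters stage $j+1$ well.

The point $x$ does not depend on the shift $d$ of the current stage. For uniformly random $d$,
$$\mathbb P(x+d\notin E^{m_j})\le8m_jw\lambda\le N^{-2}.$$
By averaging, we can fix the shifts one after another so that each stage loses at most $N^{-2}$ of the initial probability.

With probability at least $1-1/N$, the orbit therefore enters stage $N$ well. Its first wait in that stage occurs far from both minimizers and lasts, up to one step,
$$\frac{1}{100}\log\frac1{\varepsilon_N}=\frac{C_1\log N}{100}\Big(1+\frac1{10k}\Big)^{N-1}.\tag{9}$$

### B.5 Curvature normal to the stable manifold

Fix any point of $\Sigma\cap X$. Its forward orbit satisfies (7) and has $|u_1|<1/2$. After stage $N$, the hypersurface $\Sigma$ is $\{u_1=0\}$. We transport its normal $p=(p_y,p_u,p_z)$ backward by (1) until we reach the chosen point. The retired components of $p$ vanish, because retired coordinates are decoupled at all later times.

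Define
$$M=\Lambda|p_y|+\sum_i|p_i\xi_i|.$$
Call $p$ *good* if $M=o(|p|)$ and its component along coordinates of rate less than $1$ is $o(|p|)$. A good normal is concentrated on coordinates with $|\xi_i|\le1$ and $a_i\ge1$. By (6), it satisfies
$$p^\top\nabla^2f\,p\le-\tfrac12|p|^2.\tag{10}$$
We will show that $p$ is always good. Three rules describe backward transport.

**(R1) Waits.** By (2), each $|p_i\xi_i|$ is nonincreasing. The clock component is multiplied by a ratio of speeds, which is at most $2\tau$. Hence $M\lesssim M_{\rm end}$. Over time $t$, the component $|p_i|$ is multiplied by at most $e^{a_it}$. Equality holds if $a_i>0$ and $|\xi_i|\le1$ at the later time. The same statements hold in segment 7 for orbits missing the fold.

**(R2) Switches.** The additional Hessian entries satisfy $|\partial_y\partial_if|\le C|\varphi(\xi_i)|/\Lambda$. By (7), $M$ grows by a factor at most $1+C\eta$ per step. Thus
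$$M\le CM_{\rm end},\qquad|p_i|\le C(|p_i|+M)_{\rm end}.$$

**(R3) Copies.** The coupling has size $O^*(\mu)$, so
$$M\lesssim M_{\rm end}+\mu|p|,\qquad|p_z|\lesssim|p_z|_{\rm end}+\mu|p|.$$
Moreover, different pairs $(u_i,z_i)$ interact only through the clock, and the corresponding Hessian entries are at most $C\min(1,|u_i|+|z_i|)/\Lambda$. The argument of (R2) shows that
$$\widetilde M=\Lambda|p_y|+\sum_i(|p_{u_i}|+|p_{z_i}|)(|u_i|+|z_i|)$$
grows by at most a constant factor.

In every segment other than a wait, $|p|$ also changes by at most a constant factor.

We prove by backward induction that, at the end of stage $j$,
$$|p_z|+M\le\varepsilon_{j+1}^{3k}|p|=\frac{\varepsilon^{0.3}}{A}|p|.\tag{11}$$
For $j=N$ the left side is zero. Assume (11), and normalize $|p|=1$ there. By (R2), throughout segment 8 both $M$ and all components other than $\pi p_u$ are $O^*(\varepsilon^{0.3}/A)$. So $p$ is good in that segment. There are now two cases.

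**Case 1: the orbit misses the support of the fold.** By (R1) and (R2), throughout segments 7, 6 and 5,
$$M\lesssim1/A,\qquad|p_u|\gtrsim1,\qquad\frac{|p_z|}{|p_u|}\lesssim\frac{\varepsilon^{0.3}}{A}\,e^{(\Gamma-2)\tau_3}=\varepsilon^{0.29}.$$
Here we used that the components of $p_u$ with $|u_i|>1$ have total size at most $M$, while the others grow at rate exactly $2$ in a wait. By (R3) and (R1), $|p_z|+M\lesssim\mu|p_u|$ throughout segments 4 and 3. Thus $p$ is good in all these segments.

**Case 2: the orbit meets the support of the fold.** Then $|\xi|\le1$ throughout segments 3 to 7, and all live rates there are at least $1$.

Let $a=\pi p_u$ at the end of segment 7. We have $|a|\asymp1$ and $\sum_i|a_iu_i|\lesssim1/A$. By (5), the latter bound holds throughout that segment, where also $M\lesssim\varepsilon^{-2}/A$. Differentiating (8), we find at the start of segment 7, up to a common factor of order one,
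$$p_u=\pi^\top a+O^*(1/A),\qquad p_z=\frac{(D\Psi^\theta)^\top a+O^*(\varepsilon^{0.3})}{A\alpha(s)},\qquad p_y=O^*(1/A).$$
Hence $M\lesssim1/A$ there. By (R1) and (R2), this bound persists through segments 6 and 5.

In segments 4 and 5 we have $|\xi|\lesssim\zeta$ and $|p|\lesssim B_{11}/\mu$. In segment 5 we also have $|z|\lesssim1/A$. The only terms coupling $y$ to $\xi$ are quadratic in $z$ in segment 5, and have coefficient $O(\mu)$ in segment 4. The Hessian therefore differs from the Hessian along the corresponding axis orbit by $O^*(\mu\zeta)$.

Using (3) and (4), at the start of segment 4 we obtain
$$p_u=B_{11}\big((DG^\theta)^\top a+O^*(\zeta)\big),\qquad|p_z|\lesssim B_{11}/\mu.$$
Part 1 of Lemma 3 now gives $|p_u|\gtrsim B_{11}$. This is the step at which an ordinary fold would fail.

By (R3) and (R1), $M\lesssim\mu|p|$ throughout segments 4 and 3. So $p$ is good in segments 3 to 7. Segment 3 multiplies $|p_z|/|p_u|$ by $O(e^{-\tau_2})=O(\mu^2)$.

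**Completing the induction.** In both cases, at the start of segment 3,
$$|p_z|+M\lesssim\mu|p_u|,\qquad|p_u|\gtrsim e^{2\tau_2}=\mu^{-4}.$$
By (R1) and (R2), these bounds persist through segments 2 and 1, and through $y<0$ when $j=1$. So $p$ is good there too.

It remains to recover (11) at the start of the stage. This is needed only if the orbit traverses the whole stage within $X$. Segment 1 then gives $|p_z|\lesssim\varepsilon^{10k}|p|$ at the start of the stage. By (7), it also gives $|z|\lesssim\varepsilon^{9k}$ at the start of the copy.

During the copy $|z_i|\le1$, and $\varphi(u_i)/u_i\ge1/(N\Lambda)$ by (7). The copy thus adds to $z_i$ a multiple of $u_i$ with coefficient between $\mu/K^C$ and $C\mu$. At its end,
$$\mu|u_i|\lesssim|z_i|+\varepsilon^{9k},\qquad|z_i|\lesssim|u_i|+\varepsilon^{9k}.$$
At that time, both cases give $M\lesssim1/A$ and $|p|\lesssim1/\varepsilon$. Hence $\widetilde M\lesssim1/(A\mu)$.

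Since $M\le\widetilde M$, rules (R3), (R1) and (R2) give $M\lesssim1/(A\mu)$ at the start of the stage. There $|p|\gtrsim\mu^{-4}$, so
$$\frac{|p_z|+M}{|p|}\lesssim\frac{\mu^3}{A}.$$
The left side is therefore at most $1/A=\varepsilon_j^{3k}$. This completes the induction and proves (10) on $\Sigma\cap X$.

### B.6 Proof of Theorem 2

Perform the construction with step size $2\eta$, and replace $f$ by $2L^2f(x/L)$ for a sufficiently large constant $L=L(k)$. Gradient descent with step size $\eta$ on the new function is a rescaling of the constructed dynamics.

The derivatives of orders $3,\dots,k$ are now at most $1$, and the Hessian is bounded by $C_0k$. Inequality (10) becomes (D2). Section B.2 gives the rest of (D1), condition (D3), and properties 1 to 3. Property 4 follows from (9), since $N\ge n^{1/3}/2$. ∎

## C Auxiliary Lemma

**Proof of Lemma 3.** Put $r=1/2-w$. For $c\in\{\pm1/2\}^{b+1}$, let $Q_c=c+r[-1,1]^{b+1}$. We first construct a diffeomorphism $H$, compactly supported in $(-1,1)^{b+1}$, such that
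$$\pi H(x)=\pi(x-c)\qquad\text{for }x\in Q_c.\tag{12}$$

Let $S=4^{b+2}$. Choose an increasing diffeomorphism $\omega$ of $\mathbb R$, compactly supported in $(-1,1)$, with $\omega(s)=s/S$ for $|s|\le1-w$. Its derivatives and those of its inverse can be bounded by $(S/w)^C$. Compose the following operations.

1. Apply $\omega$ to each coordinate in turn. Interpolate linearly to the identity using a cutoff in the other coordinates that equals $1$ on $[-1+w,1-w]^b$. This scales every $Q_c$ by $1/S$.
2. Add $S^{-1}\sum_{i\le b}4^i\operatorname{sign}(x_i)$ to $x_{b+1}$, smoothing the signs on $|x_i|<w/S$. Different sign patterns now occupy intervals of the last coordinate separated by at least $6/S$.
3. For each $i\le b$, subtract from $x_i$ a smooth function of $x_{b+1}$ that equals $c_i/S$ on the corresponding intervals and is bounded by $1/S$.
4. Apply $\omega^{-1}$ to the first $b$ coordinates, with cutoffs as in step 1.

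In steps 2 and 3, multiply the displacement by a cutoff supported in $(-1,1)^{b+1}$, equal to $1$ on $[-1/2,1/2]^{b+1}$, with partial derivatives at most $4$. These displacements are at most $1/12$.

Each of the $O(b)$ elementary maps thus changes a single coordinate monotonically, with slope at least $(S/w)^{-C}$ and derivatives at most $(S/w)^C$. Their composition satisfies (12). Multiplying every elementary displacement by $\theta$ gives diffeomorphisms $H^\theta$ joining the identity to $H$. Their derivatives up to order $k$, and their inverse Jacobians, are bounded by $(S/w)^{Cb}$.

Set $G_0=\pi$. Define $G_{l+1}=\pi H$ outside the cubes $Q_c$, and
$$G_{l+1}(x)=r\,G_l\big((x-c)/r\big)\qquad\text{for }x\in Q_c.$$
The definitions agree near the boundaries by (12). At every point, $DG_l$ equals $\pi$ or $\pi DH(x')$ for some $x'$. Its least singular value therefore does not deteriorate with $l$.

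Let $\ell\le2\log(1/\varepsilon)$ be the least integer with $r^\ell\le\varepsilon$. The nested cubes at level $\ell$ form a product $E^{b+1}$, on which $|G_\ell|_\infty\le r^\ell$. The length of $E$ is $2(2r)^\ell\ge2-4w\ell$. This proves part 2.

To define $G^\theta$, turn on the $\ell$ levels one after another, using rescaled copies of $H^\theta$ and smooth transitions in the parameter. The same singular value bound holds throughout, which proves part 1. A derivative of order $i\ge1$ in $x$ at level $l<\ell$ costs a factor $r^{l(1-i)}\le\varepsilon^{1-i}$, and each derivative in $\theta$ costs $O(\ell)$. This proves part 3. ∎
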